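\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tA}{\tilde A}
\newcommand{\tT}{\tilde T}
\newcommand{\tV}{\tilde V}
\newcommand{\tU}{\tilde U}
\newcommand{\txi}{\tilde\xi}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\pind}{p^{\mathrm{ind}}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1:}\ }

\begin{document}
\title{Strong Coordination over Noisy Multiple-Access Channels: Negligible Encoder Co-operation Can Save an Arbitrarily Large Rate of Shared Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
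\maketitle

\begin{abstract}
We study strong coordination over a noisy two-user multiple-access channel (MAC), and show that the required rate of shared randomness can be discontinuous at zero encoder cooperation. For every $R>0$ we construct a finite-alphabet memoryless MAC and a target distribution with independent sources that have two properties. If the first encoder can non-causally crib $b$ input symbols of the second, then at every blocklength $n\ge b$ the target can be simulated to within $2^{-b/2}$ in total variation with no shared randomness. Hence any number of cribbed symbols that tends to infinity, however slowly, suffices for strong coordination. Without cribbing, coordination is still possible, but the first encoder must share randomness with the decoder at a rate above $R$. This remains so if the second encoder shares unlimited randomness with the decoder and the bandwidth is expanded by a small constant factor. The same examples separate the total variation criterion from the normalized divergence criterion. The converse shows that any code with little shared randomness is nearly uncoded, and then extracts from it a protocol that violates a communication lower bound of gap-Hamming type.
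\end{abstract}

\section{Introduction}
In \emph{coordination} problems~\cite{CPC}, the nodes of a network communicate in order to produce actions with a prescribed joint distribution. \emph{Strong coordination} asks that the whole block of actions be indistinguishable, in total variation, from an independent and identically distributed (i.i.d.) one. This generally consumes shared randomness as well as communication, and the trade-off between the two is known for a noiseless point-to-point link~\cite{Cuff}.

Less is known when the channel is noisy or has several senders. Bounds for noisy channels were given in~\cite{Had,Cer}. Kurri et al.~\cite{Kur} treated two encoders with noiseless links, and found that randomness shared between the encoders can lower the communication rates. Ramachandran, Oechtering and Skoglund~\cite{ROS} replaced the links by a noisy MAC and allowed one encoder to crib~\cite{WM} the entire input of the other. They obtained an inner bound with cribbing, and a table look-up example in which cribbing helps. Without cribbing, they solved the case of deterministic links, conditionally independent sources and one unlimited randomness rate. Their aim was to understand how encoder cooperation reduces the need for shared randomness. We ask how little cooperation can do so.

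For message transmission, the corresponding question is an instance of the edge removal problem~\cite{HEJ,KK}. Under maximal error, a constant number of cooperation bits can increase capacity~\cite{LE,NLE}. Under average error, a sublinear number of cooperation bits never increases the sum-capacity of a finite-alphabet two-user MAC~\cite[Corollary V.1]{NLE}. The criterion of~\cite{ROS} is also an average over the sources, so one might expect the same continuity when the sources are independent. We show that it fails, and by an unbounded amount.

\noindent\textbf{Main Contributions.}
We construct a family of finite-alphabet MACs and targets with independent sources, indexed by an integer $L$ (Section~\ref{sec:example}). For this family, $b$ cribbed symbols per block give error at most $2^{-b/2}$ with no shared randomness (Theorem~\ref{thm:ach}). Without cribbing and for large $L$, the first encoder needs shared randomness at a rate proportional to $L$ (Theorem~\ref{thm:conv}). Thus $\log\log n$ cribbed symbols can replace order $Ln$ shared random bits. The difficulty lies in the converse, since codes with neither cribbing nor shared randomness come within one bit of the target in divergence over the entire block. We overcome it by combining two structural lemmas, valid for arbitrary codes, with the method of Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} for the gap-Hamming problem~\cite{CR}.

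\section{System Model}
We use the model of~\cite{ROS} without decoder side information, but let cribbing last for only part of the block. Encoder $j\in\{1,2\}$ observes $X_j^n$, where $(X_1^n,X_2^n)$ is i.i.d.\ according to $q_{X_1X_2}$. It shares with the decoder an index $K_j$, uniform on $[1:2^{nR_{0j}}]$. The indices are independent of each other and of the sources. The encoders are connected to the decoder by $n$ uses of a memoryless MAC $p(\tilde y|\tilde x_1,\tilde x_2)$. All alphabets are finite.

\begin{defn}
For $0\le b\le n$, a \emph{code with $b$ cribbed symbols} consists of randomized encoders $p(\tilde x_2^n|x_2^n,k_2)$ and $p(\tilde x_1^n|x_1^n,k_1,\tilde x_2^b)$ and a randomized decoder $p(y^n|\tilde y^n,k_1,k_2)$. The distribution it induces on $(X_1^n,X_2^n,Y^n)$ is denoted by $\pind$.
\end{defn}

The two configurations of~\cite{ROS} are $b=0$ and $b=n$. As there, cribbing is non-causal.

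\begin{defn}
Given a target $q_{X_1X_2Y}$ and a sequence $\mathbf b=(b_n)$, the pair $(R_{01},R_{02})$ is \emph{achievable} if there are codes with these rates and $b_n$ cribbed symbols such that
\[
\lim_{n\to\infty}\|\pind-q^{(n)}\|_1=0,
\]
where $q^{(n)}$ is the $n$-fold product of the target.
\end{defn}

\begin{defn}
$R^*(\mathbf b)$ is the infimum of $R_{01}$ over all achievable pairs, with no restriction on $R_{02}$. Its value without cribbing is $R^*(\mathbf 0)$.
\end{defn}

Logarithms are binary, $h$ is the binary entropy function, $d$ is Hamming distance, and $\odot$ is the coordinatewise product. We write $\chi^2(p\|q)=\sum p^2/q-1$.

\section{Main Results}
Both theorems concern the MAC and target of Example~\ref{ex} below. They depend on an integer $L\ge100$, and the two sources are independent and uniform.

\begin{theorem}[Achievability with Negligible Cribbing]\label{thm:ach}
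In Example~\ref{ex}, for all $n\ge1$ and $0\le b\le n$ there is a code with $b$ cribbed symbols and $R_{01}=R_{02}=0$ such that
\[
\chi^2(\pind\|q^{(n)})\le 2^{-b},\qquad\text{and hence}\qquad \|\pind-q^{(n)}\|_1\le 2^{-b/2}.
\]
\end{theorem}

Encoder 1 uses only one bit of each cribbed symbol, and these bits are independent of the sources. The proof is in Section~\ref{sec:ach}.

\begin{theorem}[Converse without Cribbing]\label{thm:conv}
There are absolute constants $c>0$ and $L_0$ such that the following holds in Example~\ref{ex} for $L\ge L_0$ and $Q=2^{L^2+1}$. Every code without cribbing that has $n\ge Q$, $R_{01}\le cL$ and arbitrary $R_{02}$ satisfies
\[
\|\pind-q^{(n)}\|_1>1/Q .
\]
This is true even if each encoder has an additional noiseless link of rate $cL$ to the decoder.
\end{theorem}

The proof is in Section~\ref{sec:conv}. The two theorems give the discontinuity.

\begin{cor}\label{cor:jump}
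For every $R>0$ there are a finite-alphabet MAC and a target with independent sources such that
\[
R^*(\mathbf b)=0\ \text{ whenever } b_n\to\infty,\qquad\text{while}\qquad R<R^*(\mathbf 0)<\infty .
\]
For some $\delta>0$ depending on the MAC, the bound $R^*(\mathbf 0)>R$ persists when $\lfloor(1+\delta)n\rfloor$ channel uses are allowed for $n$ source symbols.
\end{cor}
\begin{proof}
Take $L\ge L_0$ with $cL>R$. Finiteness is Proposition~\ref{prop} below. With $\delta=cL/\max_j\log|\tilde{\mathcal X}_j|$, the inputs of the extra channel uses fit on the additional links of Theorem~\ref{thm:conv}, and the decoder can simulate those uses itself.
\end{proof}

Taking $b=0$ in Theorem~\ref{thm:ach} and using $D\le\log(1+\chi^2)$ gives a second consequence.

\begin{cor}
In Example~\ref{ex} with $L\ge L_0$, codes with neither cribbing nor shared randomness attain $D(\pind\|q^{(n)})\le1$ and $\|\pind-q^{(n)}\|_1\le1$ for every $n$, although $R^*(\mathbf 0)\ge cL$.
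\end{cor}

Since the largest possible $L_1$ distance is $2$, the model has no strong converse in general. Moreover, an outer bound that uses the coordination requirement only through $D(\pind\|q^{(n)})=o(n)$ cannot be tight in general, whether it is single-letter or multi-letter.

The alphabets in our construction are very large, and we make no attempt to estimate $c$ or $L_0$. We do not determine whether a bounded number of cribbed symbols can have the same effect, or whether negligible cribbing can help when both randomness rates are unlimited.

\section{Example: Negligible Cribbing Helps for Channel Simulation}\label{sec:example}
For $k\ge0$ let $\cA_k=\{\pm1\}\times\mathbb F_2^k$, and define
\[
s\big((a_0,a),(a_0',a')\big)=a_0a_0'(-1)^{a\cdot a'} .
\]
Every row and column of the matrix $s$ sums to zero. Fix $L\ge100$, and put $\ell=L^2$, $\cA=\cA_\ell$ and $Q=|\cA|$. A \emph{table} is a map $T:\cA\to\{0,1\}$, with entries $T[a]$. For $\tau\in[-1,1]$, a \emph{noise block with parameter $\tau$} is a vector of $L$ i.i.d.\ signs with mean
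\[
\rho(\tau)=\tfrac12+\tau/\sqrt L\ \in[0.4,0.6].
\]

\begin{example}\label{ex}
The sources are $X_1=(A_1,T_1,V)$ and $X_2=(A_2,T_2)$. The indices $A_j\in\cA$, the tables $T_j$ and the vector $V\in\{\pm1\}^L$ are independent and uniform. The target output is
\[
Y=\big(T_2[A_1],\,T_1[A_2],\,U\big),\qquad U=V\odot\xi,
\]
where $\xi$ is independent of the sources and is a noise block whose parameter is uniform on $[-1,1]$.

The channel inputs are $\tilde X_1=(\tA_1,\tT_1,\tV,M_1)$ and $\tilde X_2=(\tA_2,\tT_2,M_2)$. Here $M_1,M_2$ are bits, and the other components have the same alphabets as in the sources. The channel output is
\[
\tilde Y=(Z_1,Z_2,\tU,M_1,M_2),\qquad Z_1=\tT_2[\tA_1],\quad Z_2=\tT_1[\tA_2],\quad \tU=\tV\odot\txi .
\]
Given the \emph{state} $S=s(\tA_1,\tA_2)$, the vector $\txi$ is a noise block whose parameter $\tau$ has density $\frac12(1+S\tau/2)$ on $[-1,1]$. Neither $S$ nor $\tau$ is part of the output.
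\end{example}

The look-ups are two enlarged copies of~\cite[Example 1]{ROS}, one in each direction. If all inputs are sent uncoded, the only defect is that the noise in block $i$ depends on $s_i=s(A_{1i},A_{2i})$. Encoder 1 and the decoder can remove almost all of this dependence by permuting the blocks of $V^n$ at random. The total amount of noise, however, stays correlated with $\sum_i s_i$, and no terminal can measure either quantity well enough to correct this. With $b$ common bits the encoders can jointly relabel an index and a table, which replaces $\sum_i s_i$ by one of $2^b$ nearly unrelated signed sums. The correlation then averages out.

With enough shared randomness, cooperation is unnecessary.

\begin{prop}\label{prop}
In Example~\ref{ex}, the pair $(L,0)$ is achievable without cribbing.
\end{prop}
\begin{proof}
Send the indices and tables uncoded. The states are then i.i.d.\ uniform and independent of everything known to Encoder 1. So the link $\tV\to\tU$ is the additive-noise channel $q_{U|V}$, whose capacity is $I(V;U)$. Using $M_1$ as well, Encoder 1 can send a message of rate $I(V;U)+\frac12$ with vanishing maximal error. By~\cite{Cuff}, a message of rate above $I(V;U)$ and shared randomness of rate $L\ge H(U|V)$ suffice to simulate $q_{U|V}$ in total variation. Apart from decoding errors, this simulation is independent of the indices and tables.
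\end{proof}

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}
\step{Random Coding Protocol}
Independently draw a uniform sign vector $\sigma(\kappa)\in\{\pm1\}^n$ for each $\kappa\in\{0,1\}^b$, and a uniform permutation $\pi_\mu$ of $[1:n]$ for each $\mu\in\{0,1\}^n$. A sign acts on $\cA$ by multiplying the first coordinate.

Encoder 2 privately picks a uniform $\kappa$ and places it in the first $b$ bits of $M_2^n$. It sends $\tA_{2i}=\sigma_i(\kappa)A_{2i}$ and $\tT_{2i}=T_{2i}$. Encoder 1 cribs $\kappa$, privately picks a uniform $\mu$, and sends
\[
M_1^n=\mu,\qquad \tA_{1i}=A_{1i},\qquad \tT_{1i}[a]=T_{1i}[\sigma_i(\kappa)a],\qquad \tV_i=V_{\pi_\mu(i)} .
\]
The decoder outputs $Z_{1i}$ and $Z_{2i}$, which are the correct table entries, and sets $U_{\pi_\mu(i)}=\tU_i$.

\step{Analysis of the Induced Distribution}
Let $w$ be the law of the target noise $\xi$, and let $g(e)=\frac12\E[\tau|\xi=e]$ with $\tau$ uniform. The channel noise in state $S$ has law $w(e)(1+Sg(e))$. Also $\E g(\xi)=0$ and $r:=\E g(\xi)^2\le1/12$. The state at time $i$ is $\sigma_i(\kappa)s_i$. Writing $\xi_i=V_i\odot U_i$, we get
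\[
\frac{\pind}{q^{(n)}}=2^{-b-n}\sum_{\kappa,\mu}\Lambda_{\kappa\mu},\qquad
\Lambda_{\kappa\mu}=\prod_{i=1}^n\big(1+\sigma_i(\kappa)s_i\,g(\xi_{\pi_\mu(i)})\big).
\]
Under $q^{(n)}$ the $s_i$ are i.i.d.\ uniform signs, independent of the i.i.d.\ blocks $\xi_i$. Expanding the products gives
\[
\E_q[\Lambda_{\kappa\mu}\Lambda_{\kappa'\mu'}]=\sum_{J\subseteq[1:n]}r^{|J|}\,\mathbf 1\{\pi_\mu(J)=\pi_{\mu'}(J)\}\prod_{i\in J}\sigma_i(\kappa)\sigma_i(\kappa').
\]
Now average over the code. If $\kappa\ne\kappa'$, only $J=\varnothing$ contributes and the result is $1$. If $\kappa=\kappa'$ and $\mu\ne\mu'$, the indicator has mean $1/\binom n{|J|}$, and the result is $\sum_{t=0}^nr^t\le12/11$. If both indices agree, it is $(1+r)^n$. The average of $\chi^2(\pind\|q^{(n)})$ is therefore at most
\[
2^{-b}\Big(\frac1{11}+\Big(\frac{13}{24}\Big)^n\Big)\le2^{-b},
\]
and some code attains this bound. The $L_1$ bound follows from the Cauchy--Schwarz inequality. \hfill$\square$

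\section{Converse Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
Suppose that the theorem is false. Then there is a sequence of values $L\to\infty$, each with a code without cribbing, such that $n\ge Q$, the $L_1$ error is $\epsilon\le1/Q$, and $K_1$ and the additional links carry $o(N)$ bits, where $N=nL$. All asymptotic notation refers to this sequence.

From now on we omit the superscript $n$, and regard $V,\tV,U,\tU,\txi$ as vectors in $\{\pm1\}^N$. Let $M_j$ denote everything that Encoder $j$ sends noiselessly. Let $\Omega_j$ consist of its source, $K_j$ and everything it transmits. Since there is no cribbing, $\Omega_1$ and $\Omega_2$ are independent. Put
\[
\Sigma_0=(K_1,M_1,M_2,Z_1,Z_2,S),\qquad \Sigma=(\Sigma_0,K_2,\tau),\qquad \omega=(V,\tV,\Sigma).
\]
Note that $\Sigma_0$ can be written with $o(N)$ bits, and that $(\tU,\Sigma_0,K_2)$ contains all inputs of the decoder.

We use three lemmas, proved in the appendices. The first says that an encoder acting alone cannot usefully randomize its index.

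\begin{lemma}\label{lem:index}
For $j=1,2$ there is a uniformly distributed sequence $B_j\in\cA^n$, generated from $A_j$ with fresh randomness, such that
\[
\E\,d(\tA_j,B_j)=O(\ell Q^{-1/2}n),\qquad I(B_j;\tT_j,K_j)=O(N).
\]
\end{lemma}

The second says that $V$ is essentially sent uncoded. A \emph{signed permutation} is a map $\phi(x)_i=\sigma_ix_{\pi(i)}$ on $\{\pm1\}^N$, where the $\sigma_i$ are signs and $\pi$ is a permutation. Its \emph{label} at $i$ is $(\sigma_i,\pi(i))$, and $d(\phi,\phi')$ counts the positions with different labels.

\begin{lemma}\label{lem:perm}
There are signed permutations $\phi_\omega$ with $\phi_\omega(\tV)=V$ and the following property. If $\omega^\sharp$ is drawn with fresh randomness from the conditional law of $\omega$ given $(\tU,\Sigma)$, then
\[
\E\,d(\phi_\omega,\phi_{\omega^\sharp})=o(N),\qquad \E\,d(\phi_{\omega^\sharp}(\tU),U)=o(N).
\]
Moreover, $H(\tV|B_1,B_2,K_2)=N-o(N)$.
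\end{lemma}

The third limits the detection of a weak correlation by two parties. The case $k=0$ is essentially~\cite[Eq.~(10)]{HLPS}.

\begin{lemma}\label{lem:comm}
Let $(\sX_i,\sY_i)$, $i\le m$, be independent pairs in $\cA_k^2$. Under $\bar P$ they are uniform. Under $P$ they have density $1+\eta_is$ relative to the uniform law, where $0\le\eta_i\le\eta\le\frac12$. Let $\Pi$ be the transcript of an interactive protocol with private randomness between parties holding $\sX$ and $\sY$, and let $I=I_P(\sX,\sY;\Pi)$. Then, for an absolute constant $C_0$,
\[
D(P_\Pi\|\bar P_\Pi)\le C_0\eta^2(\Psi+m\eta),\qquad
\Psi=\begin{cases}I,&k=0,\\ (I+m)/k,&k\ge1.\end{cases}
\]
\end{lemma}

We will apply Lemma~\ref{lem:comm} conditionally on public random variables that have the same law under both hypotheses, and then average. In that case $I$ becomes a conditional mutual information.

\step{Three Experiments}
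Let $S_i^*=s(B_{1i},B_{2i})$. A run of the code, together with $B_1$ and $B_2$, can be generated as follows.
\begin{enumerate}
\item Draw i.i.d.\ triples $(B_{1i},B_{2i},\tau_i^*)$ with density $f_0=1+s\tau/2$ relative to the uniform law on $\cA^2\times[-1,1]$.
\item Draw noise blocks with parameters $\tau_i^*$, and call their concatenation $\xi^*$. For each time and each of the two states, independently draw a \emph{spare} parameter and noise block from the channel law for that state.
\item Draw $\Omega_1$ given $B_1$ and $\Omega_2$ given $B_2$, independently. These determine the true states $S_i$.
\item At time $i$, let the channel use the starred parameter and noise if $S_i=S_i^*$, and the spare for $S_i$ otherwise. Run the decoder.
\end{enumerate}
Call this experiment $P_0$. Put $\eta=126/\sqrt n$. Define $P_1$ and $P_2$ by keeping steps 2--4 and replacing $f_0$ with
\[
f_1=1+(s+\eta)\tau/2\qquad\text{and}\qquad f_2=(1+\eta s)f_0=f_1+\eta s,
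\]
respectively. Each $B_j$ is uniform in all three experiments, so the law of $(B_j,\Omega_j)$ is the same in all three. Consider the statistic and the event
\[
\Gamma=\sum_{l=1}^NV_lU_l-\sum_{l=1}^N\xi_l^*,\qquad \cE=\{\Gamma\ge-10\sqrt N\}.
\]
We will prove the three incompatible statements
\begin{gather}
P_0(\cE)-P_2(\cE)\ge0.68-o(1),\label{eq:sep}\\
P_0(\cE)-P_1(\cE)=o(1),\label{eq:h1}\\
P_1(\cE)-P_2(\cE)=o(1).\label{eq:h2}
\end{gather}

\step{Proof of \eqref{eq:sep}}
The sum of a noise block has variance at most $2L$, whatever the law of its parameter. Under $P_0$ we have $\E\tau_i^*=0$, and under $P_2$ we have $\E\tau_i^*=\eta/6$. So $\sum_l\xi_l^*$ has mean $N/2$ under $P_0$ and mean $N/2+21\sqrt N$ under $P_2$. By Chebyshev's inequality, in each case it lies within $5\sqrt N$ of its mean with probability at least $0.92$.

Under the target, $\sum_lV_lU_l$ likewise lies within $5\sqrt N$ of $N/2$ with probability at least $0.92$. Since $B_j$ is generated from $A_j$ alone, the $P_0$-law of $(B_1,B_2,V,U)$ is within $\epsilon$ of the law in which $(V,U)$ follows the target and is independent of $(B_1,B_2)$. Now $P_2$ is $P_0$ reweighted by $\Lambda=\prod_i(1+\eta S_i^*)$, and $\E_0\Lambda^2=(1+\eta^2)^n=O(1)$. By the Cauchy--Schwarz inequality, the two laws are within $(2\epsilon\,\E_0\Lambda^2)^{1/2}=o(1)$ after reweighting. Reweighting the second law does not change the distribution of $(V,U)$. Hence the estimate on $\sum_lV_lU_l$ holds under both $P_0$ and $P_2$, with probability at least $0.92-o(1)$. It follows that $P_0(\cE)\ge0.84-o(1)$ and $P_2(\cE)\le0.16+o(1)$.

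\step{Proof of \eqref{eq:h1}}
Given $S_i^*$, the distribution function of $\tau_i^*$ under $P_1$ lies below that under $P_0$ by at most $\eta/8$, and both densities are at least $1/8$. The quantile coupling therefore maps a $P_0$-sample $\tau_i^*$ to a $P_1$-sample $\tau_i'\in[\tau_i^*,\tau_i^*+\eta]$. Let $P_1'$ be the experiment $P_0$, except that $\xi^*$ is drawn with the parameters $\tau'$. The variables $\tau$ and $\Sigma$ are still defined from $\tau^*$. Then $P_1'(\cE)=P_1(\cE)$. The conditional mean of $\xi_l^*$ changes from $\rho_l$ under $P_0$ to some $\rho_l'\in[\rho_l,\rho_l+126/\sqrt N]$ under $P_1'$. In particular,
\begin{equation}\label{eq:contig}
\E_0\Big[\Big(\frac{dP_1'}{dP_0}\Big)^2\Big]=\E_0\prod_l\Big(1+\frac{(\rho_l'-\rho_l)^2}{1-\rho_l^2}\Big)=O(1).
\end{equation}

Make $B_1,B_2,\tau^*$ and the spares public. Give Alice an independent uniform vector $\sX\in\{\pm1\}^N$, and give Bob $\sY=\sX\odot\xi^*$. They compute $\Gamma$ in three stages.

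\emph{Simulation.} Alice privately draws $\Omega_1$ and $\Omega_2$. She sends $\tV\odot\sX$, $K_2$, $\Sigma_0$, and the blocks of $\tV$ at the times with $S_i\ne S_i^*$. By Lemma~\ref{lem:index} the expected number of these times is $o(n)$. Bob can now compute $\Sigma$, $\tU$ and $\sum_l\txi_l-\sum_l\xi_l^*$. He runs the decoder to obtain $U$, and draws $\omega^\sharp$ using the conditional law under $P_0$. Alice knows $\omega$.

\emph{Reconciliation.} The parties discard the positions at which $\phi_\omega$ and $\phi_{\omega^\sharp}$ differ, using batched equality tests in the spirit of~\cite{FKNN}. Let $\beta=d(\phi_\omega,\phi_{\omega^\sharp})$, and choose a positive $\zeta=o(1)$ with $\E_0\beta\le\zeta^2N$. In round $t=1,\dots,\lceil\log N\rceil$, split $[1:N]$ into intervals of length $\lceil2^t/\zeta\rceil$, the last possibly shorter. For each interval, Alice sends two random parities of the labels of its surviving positions, using public coins. Bob replies whether they match his own. If they do not, the interval is discarded.

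This takes $O(\zeta N+\log N)$ bits. A position with different labels survives $t$ rounds with probability at most $4^{-t}$. So none survives to the end, except with probability at most $1/N$. The expected number of discarded positions is at most
\[
\sum_{t\ge1}\beta\,4^{-(t-1)}\lceil2^t/\zeta\rceil=O(\beta/\zeta).
\]
Bob then announces the surviving positions $i$ with $U_i\ne\phi_{\omega^\sharp}(\tU)_i$, and these are discarded too.

\emph{Completion.} Let $J$ be the remaining set, and let $\pi$ be the permutation in $\phi_\omega$. If reconciliation succeeded, Bob knows $\pi$ on $J$, and $V_iU_i=\txi_{\pi(i)}$ for $i\in J$. Alice sends $V_i$ for $i\notin J$ and $\tV_l$ for $l\notin\pi(J)$. Bob obtains
\[
\sum_iV_iU_i-\sum_l\txi_l=\sum_{i\notin J}V_iU_i-\sum_{l\notin\pi(J)}\tV_l\tU_l,
\]
and hence $\Gamma$. He announces whether $\cE$ occurred. Under either hypothesis he errs with probability at most $1/N$.

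Apart from $\tV\odot\sX$ and $K_2$, the transcript consists of $O(\log N)$ messages of total length $O(N)$. A set of $u$ positions is encoded here with $Nh(u/N)+O(\log N)$ bits. By Lemma~\ref{lem:perm} the expected total length is $o(N)$ under $P_0$. By \eqref{eq:contig} and the Cauchy--Schwarz inequality it is also $o(N)$ under $P_1'$. So these messages have entropy $o(N)$ under $P_1'$.

To apply Lemma~\ref{lem:comm}, generate each pair $(\sX_l,\sY_l)$ as a mixture, using common randomness as in~\cite[Section 8]{HLPS}. With probability $\rho_l$, both entries equal one uniform sign, and this fact and the sign are made public. Otherwise the pair is private. Its correlation is then $0$ under $P_0$, and $(\rho_l'-\rho_l)/(1-\rho_l)\le315/\sqrt N$ under $P_1'$. The public variables $\Xi$ have the same law under both hypotheses. Given $(B_1,B_2)$, the pair $(\Omega_1,\Omega_2)$ is independent of $(\sX,\sY,\Xi)$, and the law of $(B_1,B_2,\Omega_1,\Omega_2)$ is the same under $P_0$ and $P_1'$. Therefore, under $P_1'$,
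\[
I(\sX,\sY;\tV\odot\sX,K_2|\Xi)\le N-H(\tV|B_1,B_2,K_2)=o(N).
\]
Thus $I(\sX,\sY;\Pi|\Xi)=o(N)$. Lemma~\ref{lem:comm} with $k=0$ bounds the divergence between the two laws of the transcript by $O(1/N)\cdot(o(N)+O(\sqrt N))=o(1)$. Pinsker's inequality gives \eqref{eq:h1}.

\step{Proof of \eqref{eq:h2}}
Now make $\tau^*$, $\xi^*$ and the spares public. They have the same law under $P_1$ and $P_2$. Given $\tau_i^*$, the pair $(B_{1i},B_{2i})$ has density $1+\mu_is$ under $P_1$ and $1+(\mu_i+\eta_i/3)s$ under $P_2$, where
\[
\mu_i=\frac{\tau_i^*}{2+\eta\tau_i^*}\in\big[-\tfrac23,\tfrac23\big],\qquad 0\le\eta_i=\frac{3\eta}{1+\eta\tau_i^*/2}\le4\eta .
\]
Generate this pair as a mixture too. With probability $2/3$, draw it with density $1+\frac32\mu_is$ and make it public. Otherwise it is private, with density $1$ under $P_1$ and $1+\eta_is$ under $P_2$.

Party $j$ holds $B_j$ and privately draws $\Omega_j$. It announces $\tT_j$, $K_j$, $M_j$, and the times at which $\tA_{ji}\ne B_{ji}$. It then announces $Z_j$, and the values $\tA_{ji},B_{ji}$ at all times listed by either party. Party 1 now knows where $S_i\ne S_i^*$, and it knows $S_i$ at those times. It can therefore form the channel output, run the decoder, compute $\Gamma$, and announce whether $\cE$ occurred.

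The pair $(\tT_j,K_j)$ is drawn from $B_j$ alone. So, conditionally on the public variables, the two pairs carry at most $\sum_jI(B_j;\tT_j,K_j)=O(N)$ bits of information about the inputs. The other messages have entropy $o(N)$, by the distance bound of Lemma~\ref{lem:index}. Both estimates hold under $P_2$, because they depend only on the laws of the pairs $(B_j,\Omega_j)$. Lemma~\ref{lem:comm} with $k=L^2$ bounds the divergence between the two laws of the transcript by
\[
O(1/n)\cdot\big(O(nL)/L^2+O(\sqrt n)\big)=o(1).
\]
This proves \eqref{eq:h2}. Together, \eqref{eq:h1} and \eqref{eq:h2} contradict \eqref{eq:sep}, which proves Theorem~\ref{thm:conv}. \hfill$\square$

\appendices
\section{Proof of Lemma~\ref{lem:index}}
This appendix and the next use two standard facts.

\emph{Fano's inequality for sequences.} Suppose two sequences of length $m$ over an alphabet of size $a$ have expected distance at most $\delta m$, where $\delta\le\frac12$. Then the entropy of one given the other is at most $m(h(\delta)+\delta\log a)$.

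\emph{Marton's inequality}~\cite{Mar}. If $\nu$ is a product law on sequences of length $m$, then any law $P$ has a coupling with $\nu$ of expected Hamming distance at most $\sqrt{mD(P\|\nu)}$.

We also need a form of Shearer's inequality. Let $F$ be a string of $m$ bits. Let $J$ be a random set of positions, independent of $(F,C)$, that contains each position with probability at most $p$. Then
\begin{equation}\label{eq:shearer}
H(F_J|J,C)\ge\E|J|-p\,\big(m-H(F|C)\big).
\end{equation}
Indeed, the left side is at least $\sum_l\Pr(l\in J)H(F_l|F^{l-1},C)$, and each of these entropies is at most $1$.

\step{The Tables Are Nearly Uniform}
Let $\{j,k\}=\{1,2\}$. Write $A=A_j$, $\tA=\tA_j$, $T=T_k$, $\tT=\tT_k$, and let $T[a]=(T_i[a_i])_{i\le n}$. Let $C$ consist of $K_k$, $M_k$, $\tA_k$ and, if $k=1$, also $\tV$. Since $K_k$ is independent of $T$, we have $I(T;C)\le2\ell n$ for large $L$.

The inputs of the decoder can be generated from $(\tT[\tA],\Omega_j,C)$, and the decoder recovers $T[A]$ except with probability at most $\epsilon$. Hence
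\begin{equation}\label{eq:fano}
H(T[A]\,|\,\tT[\tA],\Omega_j,C)\le1+\epsilon n\le2n/Q .
\end{equation}
Recall that $\Omega_j$ is independent of $(T,\tT,C)$. Apply \eqref{eq:shearer} to the $Qn$ bits of $T$, conditioning on $(\tT,C)$, with the positions selected by $A$. This shows that the left side of \eqref{eq:fano} is at least $H(T|\tT,C)/Q$. So
\begin{equation}\label{eq:table}
H(T|\tT,C)\le2n,
\end{equation}
and both $H(T|C)$ and $H(\tT|C)$ are at least $Qn-3\ell n$. Put $\delta=3\ell/Q$.

\step{Construction of $B_j$}
For strings $F,F'$ of the form $T[a]$ or $\tT[a]$ with $a$ fixed, define the pseudometric
\[
\Delta(F,F')=H(F|F',C)+H(F'|F,C)\ge2H(F,F'|C)-2n .
\]
When the indices are random, $\E\Delta$ denotes the average over their values. Let $A',A''$ be uniform index sequences with any joint law. Then \eqref{eq:shearer} with $p=2/Q$ gives
\begin{equation}\label{eq:metric}
\E\,d(A',A'')\le\tfrac12\E\Delta(T[A'],T[A''])+2\delta n,
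\end{equation}
and the same holds with $\tT$ in place of $T$. Also $H(T[A]|A,C)\ge n-\delta n$ by \eqref{eq:shearer}. Together with \eqref{eq:fano}, this yields
\begin{equation}\label{eq:close}
\E\Delta(T[A],\tT[\tA])\le4n/Q+\delta n\le2\delta n .
\end{equation}

Let $A'$ be a conditionally independent copy of $A$ given $\tA$. By \eqref{eq:close}, the triangle inequality and \eqref{eq:metric}, we have $\E\,d(A,A')\le4\delta n$. Fano's inequality then gives
\[
n\log Q-H(\tA)\le H(A|\tA)\le H(A|A')=O(\ell^2n/Q).
\]
By Marton's inequality, $\tA$ can be coupled with a uniform sequence $A^\circ$ so that $\E\,d(\tA,A^\circ)=O(\ell Q^{-1/2}n)$. Draw $(\tA',B_j)$ with fresh randomness from the conditional law of $(\tA,A^\circ)$ given $A$. Then $B_j$ is uniform. Apply the triangle inequality along the chain
\[
\tT[A^\circ],\quad\tT[\tA],\quad T[A],\quad\tT[\tA'],\quad\tT[B_j],
\]
using \eqref{eq:close} and $\Delta(\tT[a],\tT[a'])\le2d(a,a')$. This gives $\E\Delta(\tT[A^\circ],\tT[B_j])=O(\ell Q^{-1/2}n)$. By \eqref{eq:metric} for $\tT$, a bound of the same order holds for $\E\,d(A^\circ,B_j)$, and hence for $\E\,d(\tA,B_j)$.

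\step{The Information Bound}
The construction applies to both encoders, so $H(\tA_k|A_k)\le H(\tA_k|B_k)=o(n)$. Hence $H(C|A_k,K_k)=O(N)$. By data processing and \eqref{eq:table},
\begin{align*}
I(B_k;\tT,K_k)&\le I(A_k;\tT|K_k)\le Qn-H(\tT|A_k,C)\\
&\le Qn-H(T|A_k,C)+2n\le H(C|A_k,K_k)+2n=O(N).
\end{align*}
This completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:perm}}
Let $\nu(\cdot|x)$ be the output law of $N$ binary symmetric channels with crossover probability $1/4$ and input $x$. Put $\gamma=h(1/4)$. An \emph{ideal triple} consists of a uniform input and two conditionally independent outputs of $\nu$. In an ideal triple, the law $\nu_2(\cdot|y,y')$ of the input given the outputs is a product law with means $\frac25(y_i+y_i')$. Its one-letter probabilities lie in $[0.1,0.9]$. Let $N\gamma_2$ be the entropy of the input given both outputs.

Given $\Sigma_0$, the pair $(\tau,\txi)$ is independent of $(V,\tV,K_2)$. Given $\omega$, the signs $\txi_l$ are independent. Their means are determined by $\Sigma$ and equal $\frac12+o(1)$ uniformly. Finally, $U$ is conditionally independent of $\omega$ given $(\tU,\Sigma)$.

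\step{The Link Is Used at Capacity}
The coordination constraint gives $H(U)=N-o(N)$ and $\E\,d(V,U)=N/4+o(N)$. Thus $H(V|U)\le N\gamma+o(N)$ and $\E[-\log\nu(V|U)]=N\gamma+o(N)$. Also $I(V;\Sigma)\le H(\Sigma_0)=o(N)$. Hence
\[
N(1-\gamma)-o(N)\le I(V;\tU|\Sigma)\le I(V,\tV;\tU|\Sigma)\le N(1-\gamma)+o(N),
\]
where the last step is the capacity bound. It follows that
\begin{gather}
I(\tV;\tU|V,\Sigma)=o(N),\qquad H(\tU|\Sigma)=N-o(N),\label{eq:tight}\\
\E D\big(P_{V|\tU,\Sigma}\,\|\,\nu(\cdot|U)\big)=\E[-\log\nu(V|U)]-H(V|\tU,\Sigma)=o(N).\label{eq:post}
\end{gather}

Next we show that the unrestricted index $K_2$ has little influence on $U$. Since $K_2$ is independent of $(V,\tV)$,
\[
I(K_2;V,\tU|\Sigma_0)\le I(K_2;V,\tV|\Sigma_0)\le H(\Sigma_0)=o(N).
\]
So $H(V|\tU,\Sigma_0)\le H(V|U)+o(N)\le N\gamma+o(N)$. By \eqref{eq:post} and Marton's inequality, there is a vector $V^\circ$ with law $\nu(\cdot|U)$ given $(\tU,U,\Sigma)$ and with $\E\,d(V,V^\circ)=o(N)$. Then also $H(V^\circ|\tU,\Sigma_0)\le N\gamma+o(N)$. Mrs.\ Gerber's lemma~\cite{WZ} states that
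\[
H(V^\circ|\tU,\Sigma_0)\ge Nh\Big(\tfrac14+\tfrac12h^{-1}\big(H(U|\tU,\Sigma_0)/N\big)\Big),
\]
so $H(U|\tU,\Sigma_0)=o(N)$. By \eqref{eq:tight},
\[
I(U;\Sigma)\le H(\Sigma_0)+I(\tU;\Sigma|\Sigma_0)+H(U|\tU,\Sigma_0)=o(N).
\]
Since $I(V,\tV;U|\Sigma)\le N(1-\gamma)+o(N)$, we conclude that
\begin{equation}\label{eq:fwd}
H(U|\Sigma)=N-o(N),\qquad H(U|\omega)\ge N\gamma-o(N),\qquad \E D\big(P_{U|\omega}\,\|\,\nu(\cdot|V)\big)=o(N).
\end{equation}

\step{Two Independent Receptions}
Let $(\txi',\tU',U')$ be a conditionally independent copy of $(\txi,\tU,U)$ given $\omega$. By \eqref{eq:fwd} and Marton's inequality, $(V,U,U')$ can be coupled with an ideal triple at expected distance $o(N)$. Hence $\E[-\log\nu_2(V|U,U')]=N\gamma_2+o(N)$. The channel $\tV_l\to(\tU_l,\tU_l')$ has capacity $1-\gamma_2+o(1)$, so $H(V|\tU,\tU',\Sigma)\ge N\gamma_2-o(N)$. Subtracting,
\[
\E D\big(P_{V|\tU,\tU',\Sigma}\,\|\,\nu_2(\cdot|U,U')\big)=o(N).
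\]
Put $m_i=\E[V_i|\tU,\tU',\Sigma]$. Marton's inequality gives
\begin{equation}\label{eq:means}
\sum_i\E\big|m_i-\tfrac25(U_i+U_i')\big|=o(N).
\end{equation}
Exchanging $\tU_l$ with $\tU_l'$ at any position $l$ leaves every likelihood unchanged, and so leaves $m_i$ unchanged.

Fix $(i,\omega)$, and take expectations conditionally on $\omega$. Put $g=V_iU_i$, $g'=V_iU_i'$ and $G=\frac52V_im_i$. Then $G$ is a bounded function of $(\txi,\txi')$ that is invariant under all such exchanges. Take $i$ uniform. By \eqref{eq:fwd}, \eqref{eq:means} and Markov's inequality, outside a set of pairs $(i,\omega)$ of probability $o(1)$ we have, uniformly,
\begin{equation}\label{eq:good}
\E(g+g'-G)^2=o(1),\qquad \E g=\tfrac12+o(1).
\end{equation}

\step{Most Output Errors Copy One Channel Error}
Assume \eqref{eq:good}. Let $\psi_l$ be $\txi_l$ standardized to mean $0$ and variance $1$, and let $\psi_J=\prod_{l\in J}\psi_l$. Expand $\bar g=\E[g|\txi]=\sum_Ja_J\psi_J$. For $J\ne\varnothing$, the function $\psi_J(\txi)+\psi_J(\txi')$ has squared norm $2$. Its projection onto the exchange-invariant functions is
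\[
2^{1-|J|}\sum_{J'\subseteq J}\psi_{J'}(\txi)\psi_{J\setminus J'}(\txi'),
\]
which has squared norm $2^{2-|J|}$. Terms belonging to different $J$ are orthogonal. Therefore
\[
\E(g+g'-G)^2\ge2\E(g-\bar g)^2+\sum_{|J|\ge2}a_J^2 .
\]
So $g$ is within $o(1)$, in mean square, of the affine function $\lambda=a_\varnothing+\sum_la_l\psi_l$.

We now argue as in the theorem of Friedgut, Kalai and Naor~\cite{FKN}. Since $g^2=1$, we have $\E|\lambda^2-1|=o(1)$. The $\psi_l$ are independent and bounded, and $\sum_la_l^2\le1$, so $\E\lambda^6=O(1)$. By the Cauchy--Schwarz inequality, $\E(\lambda^2-1)^2=o(1)$. For $l\ne l'$, the coefficient of $\psi_l\psi_{l'}$ in $\lambda^2-1$ is $2a_la_{l'}$. Hence $\sum_{l\ne l'}a_l^2a_{l'}^2=o(1)$. Since $\sum_la_l^2=\frac34+o(1)$, some $l$ has $a_l^2=\frac34+o(1)$. Thus $g$ is within $o(1)$ of $\frac12\pm(\txi_l-\frac12)$. The minus sign is impossible, because $1-\txi_l\in\{0,2\}$. So $g=\txi_l$ with probability $1-o(1)$.

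For every $(i,\omega)$, let $\pi(i)$ be the first $l$ that minimizes $\Pr(V_iU_i\ne\txi_l|\omega)$. We have shown that $U$ is at expected distance $o(N)$ from $(V_i\txi_{\pi(i)})_{i\le N}$. By Fano's inequality,
\[
H(U|\omega)\le(\gamma+o(1))\,\E|\pi([1:N])|+o(N).
\]
Comparing with \eqref{eq:fwd}, the range of $\pi$ has expected size $N-o(N)$. So we can make $\pi$ a permutation by changing $o(N)$ values on average. Define $\phi_\omega(x)_i=V_i\tV_{\pi(i)}x_{\pi(i)}$. Then
\begin{equation}\label{eq:phi}
\phi_\omega(\tV)=V,\qquad \E\,d(\phi_\omega(\tU),U)=o(N).
\end{equation}

\step{The Receiver Can Estimate the Permutation}
Write $\omega^\sharp=(V^\sharp,\tV^\sharp,\Sigma)$. Given $(\tU,U,\Sigma)$, the variables $\omega$ and $\omega^\sharp$ are i.i.d. In particular, the distance bound in \eqref{eq:phi} also holds for $\phi_{\omega^\sharp}$.

By \eqref{eq:post}, the first part of \eqref{eq:fwd} and convexity, the law of $(U,V,V^\sharp)$ given $\Sigma$ has expected divergence $o(N)$ from an ideal triple with input $U$. Conditional independence and \eqref{eq:tight} also give
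\[
I(U;\tV,\tV^\sharp|V,V^\sharp,\Sigma)\le I(\tU;\tV,\tV^\sharp|V,V^\sharp,\Sigma)\le2I(\tU;\tV|V,\Sigma)=o(N).
\]
By the chain rule,
\begin{equation}\label{eq:spread}
\E D\big(P_{U|\omega,\omega^\sharp}\,\|\,\nu_2(\cdot|V,V^\sharp)\big)=o(N).
\end{equation}
Let $\vartheta=\phi_{\omega^\sharp}\circ\phi_\omega^{-1}$. By \eqref{eq:phi} for both maps, $\E\,d(\vartheta(U),U)=o(N)$. At a position $i$ where the two labels differ, $\vartheta(x)_i$ is either $-x_i$ or $\pm x_{i'}$ for some $i'\ne i$. Under $\nu_2(\cdot|V,V^\sharp)$, it therefore differs from $x_i$ with probability at least $0.1$. The function $x\mapsto d(\vartheta(x),x)$ is $2$-Lipschitz. So \eqref{eq:spread} and Marton's inequality give
\[
0.1\,\E\,d(\phi_\omega,\phi_{\omega^\sharp})\le\E\,d(\vartheta(U),U)+o(N)=o(N).
\]

Finally, $\phi_{\omega^\sharp}(\tV)$ is an estimate of $V$ with $o(N)$ expected errors, and it is conditionally independent of $V$ given $(\tV,\Sigma_0,K_2)$. By Fano's inequality and $H(\Sigma_0)=o(N)$, we get $H(V|\tV,K_2)=o(N)$. Since $V$ is independent of $(B_1,B_2,K_2)$,
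\[
H(\tV|B_1,B_2,K_2)\ge N-H(V|\tV,K_2)=N-o(N).
\]
This completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:comm}}
The reduction to one letter follows~\cite{HLPS,LCV}. The conditional probability of a transcript is a function of $\sX$ times a function of $\sY$. So $\sX$ and $\sY$ are independent given $\Pi$ under $\bar P$. Their marginals under $P$ are uniform. With all information quantities evaluated under $P$, and with $W_i=(\Pi,\sX^{i-1},\sY_{i+1}^m)$,
\begin{align}
D(P_\Pi\|\bar P_\Pi)&=I(\sX;\sY)-\E D(P_{\sX\sY|\Pi}\|\bar P_{\sX\sY|\Pi})\notag\\
&\le I(\sX;\sY)-I(\sX;\sY|\Pi)\notag\\
&\le\sum_i\big[I(\sX_i;\sY_i)-I(\sX_i;\sY_i|W_i)\big].\label{eq:single}
\end{align}
The last step keeps only the diagonal terms of the double chain rule for $I(\sX;\sY|\Pi)$. Moreover,
\[
I(\sX_i;W_i)\le I(\sX_i;\sY_i)+I(\sX_i;\Pi|\sX^{i-1},\sY_i^m)\le O(\eta^2)+I(\sX_i;\Pi|\sX^{i-1},\sY).
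\]
Summing over $i$, and arguing symmetrically for $\sY_i$, gives
\begin{equation}\label{eq:budget}
\sum_i\big[I(\sX_i;W_i)+I(\sY_i;W_i)\big]\le2I+O(m\eta^2).
\end{equation}

Given $(\sX^{i-1},\sY_{i+1}^m)$, the vectors $\sX_{i+1}^m$ and $\sY^{i-1}$ are independent of each other and of $(\sX_i,\sY_i)$. Hence, given $W_i=w$, the pair $(\sX_i,\sY_i)$ has a law of the form $a(x)a'(y)(1+\eta_is(x,y))$. Let $\alpha$ and $\beta$ be its marginals, and put
\[
s_1(x)=\E_\beta s(x,\cdot),\qquad s_2(y)=\E_\alpha s(\cdot,y),\qquad \bar s=\E_{\alpha\times\beta}s .
\]
The density of this law relative to $\alpha\times\beta$ is $1+\eta_i(s-s_1-s_2+\bar s)+O(\eta^2)$, with an absolute constant. Since $s^2=1$, a Taylor expansion gives, in nats,
\[
I(\sX_i;\sY_i|W_i=w)=\tfrac12\eta_i^2\big(1-\E_\alpha s_1^2-\E_\beta s_2^2+\bar s^2\big)+O(\eta^3).
\]
Similarly, $I(\sX_i;\sY_i)=\frac12\eta_i^2+O(\eta^3)$. So the $i$th term of \eqref{eq:single} is at most an absolute constant times
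\begin{equation}\label{eq:term}
\eta^2\,\E_{W_i}\big[\E_\alpha s_1^2+\E_\beta s_2^2\big]+\eta^3 .
\end{equation}
Let $D_\alpha$ and $D_\beta$ be the divergences of $\alpha$ and $\beta$ from the uniform law. Their averages over $W_i$ are $I(\sX_i;W_i)$ and $I(\sY_i;W_i)$.

If $k=0$, then $s(x,y)=xy$, and Pinsker's inequality gives $\E_\alpha s_1^2+\E_\beta s_2^2=O(D_\alpha+D_\beta)$.

If $k\ge1$, we use the inner-product argument of~\cite{CG}. Let $\alpha'$ be the restriction of $\alpha$ to the points of mass at most $2^{k/4}/|\cA_k|$, and define $\beta'$ likewise. The negative terms in $D_\alpha$ sum to at least $-1$, so the mass removed from $\alpha$ is at most $4(D_\alpha+1)/k$. The matrix $s$ is the tensor product of a $2\times2$ matrix of norm $2$ with a Hadamard matrix, so its operator norm is $2^{k/2+1}$. Also $\|\alpha'\|_2\|\beta'\|_2\le2^{k/4}/2^{k+1}$. Hence
\[
\E_\alpha s_1^2\le\E_\alpha|s_1|\le2^{-k/4}+\frac{4(D_\alpha+D_\beta+2)}k=O\Big(\frac{D_\alpha+D_\beta+1}k\Big),
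\]
and the same bound holds for $\E_\beta s_2^2$.

In both cases, substituting into \eqref{eq:term}, summing over $i$ and using \eqref{eq:budget} proves the lemma. \hfill$\square$

\end{document}
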